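# Limits of Biased Spatial Directions in High-Dimensional Phase Retrieval with I.I.D. Sensing Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real, noiseless phase retrieval of a standard Gaussian signal in dimension $N$ from $T$ i.i.d. sensing vectors with normalized covariance $C$, in the limit where $q=N/T$ is fixed. For Gaussian vectors, the spectral method is known to work up to $q=2\tau(C^2)$ under regularity assumptions, where $\tau$ is the normalized trace. We optimize the overlap over all estimators and all laws with covariance $C$. For every $C$ and $q$, we determine the optimum within a factor of 15. As $\|C\|/q\to0$, we show that it is asymptotic to $\tau(C^2)/q^2$. In particular, an isotropic law can allow weak recovery at every $q$, but an overlap of order $1/q$ requires $\tau(C^2)$ to be at least of order $q$. In the isotropic case, the order $1/q^2$ survives amplitude errors up to a small multiple of $1/q$. By contrast, with Gaussian vectors no estimator has a positive overlap beyond $q=2\tau(C^2)$.

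## I. Introduction

A detector that records intensities loses the sign, or phase, of what it measures. When there are too few measurements to reconstruct the signal, one can still hope to find a correlated vector, and the choice of probing directions becomes important.

We use the following model. A signal $x\sim\mathcal N(0,I_N)$ is probed by i.i.d. vectors $a_1,\dots,a_T\in\mathbb R^N$, independent of $x$. We observe these vectors and the intensities $m_k=\langle a_k,x\rangle^2$. An estimator returns a unit vector $y$, and its overlap is
$$\rho=\mathbb E\,\frac{\langle x,y\rangle^2}{\|x\|^2}.$$
The ratio $q=N/T$ is fixed as $N\to\infty$. Weak recovery means that $\rho$ stays bounded away from zero.

The spectral method takes for $y$ the top eigenvector of $\sum_k f(m_k)a_ka_k^{\mathsf T}$. For standard Gaussian vectors it was analyzed in [2]–[4]. It achieves weak recovery for $q<2$, and this threshold is optimal among all estimators [3]. The optimal error is universal among designs with independent entries, under moment and regularity assumptions [5].

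Bousseyroux and Potters [1] bias the Gaussian vectors through a covariance $C$ with $\tau(C)=1$. By confining the vectors to a subspace, they obtain an overlap of about $0.32/q$ for all large $q$. For projectors and Wishart matrices they find the threshold $q_c=2\tau(C^2)$, and they conjecture this formula for general $C$. They also suggest a broader principle: since $\tau(C^2)/N$ is the mean squared cosine between two sensing vectors, it should govern the overlap when measurements are scarce.

The same threshold follows from the stability analysis of Maillard, Loureiro, Krzakala and Zdeborová [6]. Zhang, Ji, Venkataramanan and Mondelli [7] prove that a spectral method reaches it, under regularity assumptions on the spectrum of $C$. Both papers leave its information-theoretic optimality open. Orthogonally invariant designs, and the choice of their spectrum, are studied in [8], [9].

All these results rely on Gaussianity, independent entries or rotational invariance. Here we prescribe only the covariance of the i.i.d. vectors, and ask how far the overlap and the threshold of [1] can be improved. We find that the threshold depends on the law and can be removed altogether. The principle about $\tau(C^2)$, however, holds exactly to leading order for the best law. To our knowledge, no matching bounds over all i.i.d. laws were known.

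Section II states the results and Section III proves them. The appendices contain one quoted inequality and two lemmas.

**Conventions.** We write $\tau(M)=\operatorname{Tr}(M)/N$. The operator and Frobenius norms are $\|M\|$ and $\|M\|_F$. The matrix $A$ has rows $a_k^{\mathsf T}$, and $z=Ax$. The letter $g$ denotes a standard Gaussian variable. Unless stated otherwise, $K$ is an absolute constant that may change from line to line. In Theorems II.1–II.3, $o(1)$ tends to zero at fixed $q$, uniformly in $C$, the law and the estimator.

## II. Main Results

Rescaling a known sensing vector does not change the available information. Except in Theorem II.5, we therefore take $\|a_k\|=1$ and call
$$C=N\,\mathbb E[a_1a_1^{\mathsf T}]$$
the covariance of the law. Then $\tau(C)=1$ and $\mathbb E\langle a_1,a_2\rangle^2=\tau(C^2)/N$.

Let $\rho^*(C,q)$ be the supremum of $\rho$ over all laws with covariance $C$ and all estimators, with no restriction on running time. We compare it with
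$$\Lambda(C,q)=\min\left\{\frac{\operatorname{rk}C}{N},\ \frac1q\,\tau\!\left[C\left(I-e^{-C/q}\right)\right]\right\}.$$

### A. Removing the phase transition

**Theorem II.1.** *For every $C\succeq0$ with $\tau(C)=1$, there is a law with covariance $C$, not depending on $T$, for which an explicit estimator achieves*
$$\rho\ge\Lambda(C,q)-o(1)\qquad\text{for every }q>0.$$

For $C=I$, this gives $\min\{1,(1-e^{-1/q})/q\}$, which never vanishes. More generally, $\Lambda$ stays bounded away from zero at each $q$ whenever $\tau(C^2)$ is bounded.

The law samples eigenvectors of $C$ and adds a faint common reference direction. When an eigenvector is drawn twice, comparing the two intensities reveals their signs relative to the reference. The estimator then solves one least-squares problem.

Recovering phases by interference is a classical idea, used for instance in the designs of [10], [11]. Here the interfering pairs arise by chance, and the next two theorems show that this mechanism is essentially optimal.

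### B. How much bias is needed

**Theorem II.2.** *For every $C\succeq0$ with $\tau(C)=1$ and every $q>0$,*
$$\rho^*(C,q)\le\min\left\{\frac{\operatorname{rk}C}{N},\ 9\,\tau\!\left[\min\left(\frac Cq,\frac{C^2}{q^2}\right)\right]\right\}+o(1),$$
*where the inner minimum is applied to the eigenvalues. Consequently,*
$$\Lambda(C,q)-o(1)\le\rho^*(C,q)\le15\,\Lambda(C,q)+o(1).$$

An overlap $\kappa/q$ thus requires $\tau(C^2)\ge\kappa q/9$ in the limit. The projector of [1] has $\tau(C^2)\approx2q$. Up to a constant, no i.i.d. law reaches its overlap with less bias, whatever the estimator.

Independence is essential. For $T\le N$, the vertices of a randomly rotated regular simplex of dimension $T-1$ are individually isotropic and almost orthogonal. Yet the relation $\sum_kz_k=0$ almost surely determines all relative signs, which gives an overlap $(T-1)/N$.

### C. The regime of few measurements

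Our main result identifies the leading constant.

**Theorem II.3.** *Let $C\succeq0$ with $\tau(C)=1$, and suppose that $\beta:=\|C\|/q\le1$. Then*
$$\left(1-\frac\beta2\right)\frac{\tau(C^2)}{q^2}-o(1)\le\rho^*(C,q)\le\left(1+K\beta^{1/14}\right)\frac{\tau(C^2)}{q^2}+o(1).$$

For covariances of bounded norm, letting $N\to\infty$ and then $q\to\infty$ therefore gives
$$\rho^*(C,q)\sim\frac{\tau(C^2)}{q^2}.$$

The proof explains the constant. At most about $N\tau(C^2)/q^2$ sensing vectors can lie close to the span of the others, and each contributes at most one dimension. The signs of the remaining measurements are too uncertain to contribute at this order.

### D. Stability under noise

The law of Theorem II.1 needs a precision that grows with $N$. In the isotropic case, a different law attains the optimal order with an error tolerance independent of $N$. Note that the amplitudes $\sqrt{m_k}$ are of order one.

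**Theorem II.4.** *There is an absolute constant $c>0$ with the following property. For every $q\ge1$, there are a law with $C=I$ and a spectral estimator such that*
$$\rho\ge c/q^2-o(1),$$
*even if an adversary changes every amplitude by at most $c/q$.*

This law depends on $q$, and the spectral method is applied to differences of pairs of measurements. We do not know whether the tolerance $1/q$ is optimal.

### E. Back to Gaussian vectors

**Theorem II.5.** *Let the $a_k$ be i.i.d. $\mathcal N(0,C)$, with $\tau(C)=1$ and $\limsup\tau(C^2)<q/2$. Then $\rho\to0$ for every estimator, even one that knows $C$.*

No other assumption on the spectrum is needed. The threshold conjectured in [1] therefore cannot be exceeded with Gaussian vectors. For real noiseless phase retrieval with a Gaussian signal, this answers the optimality question of [7].

## III. Proof of results

### A. Proof of Theorem II.1

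Take $C$ diagonal, with nonzero entries $c_1\ge\dots\ge c_r$. We may assume $r\ge2$, since otherwise $\Lambda\le1/N$. Put $\eta=\min(N^{-7},\sqrt{c_r}/N)$.

*The law.* Draw a label $j$ with probability $c_j/N$. Define $\tilde a\in\mathbb R^r\subset\mathbb R^N$ by setting $\tilde a_j=1$ and drawing the other coordinates independently:

- coordinate 1, if $j\ne1$, equals $\eta\omega$ with $\omega$ uniform on $[-1,1]$;
- all others are uniform on $[-\eta^2,\eta^2]$.

Let $\nu_0$ be the law of $\tilde a/\|\tilde a\|$. It has a density on the unit sphere of $\mathbb R^r$. By symmetry its second-moment matrix is diagonal, with entries
$$d_i\le c_i/N+\eta^2\le(1+1/N)\,c_i/N\qquad(i\le r).$$
With $p=N/(N+1)$, the measure
$$\nu=p\nu_0+\sum_{i\le r}(c_i/N-pd_i)\,\delta_{e_i}$$
is thus a probability law with covariance exactly $C$.

The estimator discards the vectors equal to some $e_i$. For each other vector, the largest coordinate identifies the label. Hence $\tilde a_k$ and $|\tilde z_k|$ are known, where $\tilde z_k=\langle\tilde a_k,x\rangle$.

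*Reading signs.* With probability $1-o(1)$,
$$\min_i|x_i|\ge N^{-2},\qquad\|x\|_1\le N,\qquad\min_{k\ne l}|\omega_k-\omega_l|\ge N^{-3}.$$
Work on this event. If $k$ has label $j$, then $|\tilde z_k-x_j|\le\eta N$, so $\tilde z_k$ has the sign of $x_j$. If $k$ and $l$ share a label $j\ne1$, then
$$|\tilde z_k|-|\tilde z_l|=\operatorname{sign}(x_j)\,\eta(\omega_k-\omega_l)x_1+\theta,\qquad|\theta|\le2\eta^2N.$$
The first term has modulus at least $\eta N^{-5}>2\eta^2N$. The difference therefore reveals $\operatorname{sign}(x_1x_j)$. For $j=1$, this sign is already known.

Call a retained vector *colliding* if another retained vector has the same label. Let $n$ be the number of colliding vectors and $\Pi$ the projector onto their span. We know $\operatorname{sign}(x_1)\tilde z_k$ for all of them, so least squares gives $\operatorname{sign}(x_1)\Pi x$. We normalize this vector to obtain $y$. Since $\nu_0$ has a density, $\operatorname{rk}\Pi=\min(n,r)$ almost surely. Thus
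$$\rho\ge\mathbb E\min(n,r)/N-o(1).$$

*Counting collisions.* Put $\lambda_j=c_j/q$ and $u=p(T-1)/T$. By concavity of $t\mapsto1-e^{-t}$,
$$\mathbb En=\sum_jp\lambda_j\left[1-(1-pc_j/N)^{T-1}\right]\ge u^2\sum_j\lambda_j(1-e^{-\lambda_j}).$$
Replacing one vector changes $n$ by at most 2, so $\operatorname{Var}n\le2T$ by the Efron–Stein inequality. As $u\to1$, we get $\mathbb E\min(n,r)\ge N\Lambda-o(N)$. ∎

### B. Proof of Theorem II.2

Put $\Sigma=C/q=T\,\mathbb E[a_1a_1^{\mathsf T}]$. Let $Q$ be its spectral projector for the eigenvalues larger than 1, and set
$$\Sigma_0=(I-Q)\Sigma,\qquad F=\operatorname{Tr}(Q\Sigma)+\operatorname{Tr}\Sigma_0^2=\operatorname{Tr}\min(\Sigma,\Sigma^2).$$

*Step 1: side information.* We break the sign symmetry with a weak Gaussian channel, as in [5]. Let $s=N^{-1/2}$ and
$$\mu=sx+\sqrt{s(1-s)}\,h,$$
where $h\sim\mathcal N(0,I)$ is independent of everything else. Then $\mu$ and $x-\mu$ are independent, with covariances $sI$ and $(1-s)I$. Define
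$$\mathcal D=\sigma(A,m,\mu,Qx),\qquad\hat x=\mathbb E[x\mid\mathcal D],\qquad\hat z=A\hat x,\qquad S=\mathbb E[\hat x\hat x^{\mathsf T}\mid A].$$
We have $0\preceq S\preceq I$. Since $Qx$ is observed, we also have $SQ=Q$.

For any estimator $y$ based on $(A,m)$, the vector $s^{-1}\langle\mu,y\rangle y$ estimates $x$ with mean squared error $N-\mathbb E\langle x,y\rangle^2+(1-s)/s$. This is at least the error $N-\mathbb E\operatorname{Tr}S$ of $\hat x$. Since $\mathbb E|1-\|x\|^2/N|\to0$,
$$N\rho\le\mathbb E\operatorname{Tr}S+o(N).\tag{1}$$

*Step 2: geometry of the sample.* Let $B$ have rows $b_k=(I-Q)a_k$. Put $W=B^{\mathsf T}B$, and let $P$ project onto its range. A superscript $-$ denotes the same object built from the first $T-1$ vectors.

The nonzero eigenvalues of $W$ and $BB^{\mathsf T}$ agree. Hence
$$\mathbb E\|P-W\|_F^2\le\mathbb E\|BB^{\mathsf T}-I\|_F^2\le\operatorname{Tr}\Sigma_0^2+T\,\mathbb E\|Qa_1\|^4\le F.\tag{2}$$
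The same bound holds for $P^--W^-$.

Let $t_k$ be the squared length of the projection of $a_k$ onto the space spanned by the range of $Q$ and the other sensing vectors. The vector $a_T$ is independent of $P^-$, and $\mathbb EW^-\preceq\Sigma_0$. By exchangeability and (2),
$$\sum_k\mathbb Et_k=\operatorname{Tr}(Q\Sigma)+\mathbb E\operatorname{Tr}(\Sigma_0P^-)\le F+\|\Sigma_0\|_F\sqrt F\le2F.\tag{3}$$

*Step 3: information about one sign.* Fix $A$. Given $\mu$, $Qx$ and all $z_j$ with $j\ne k$, the standard Gaussian $z_k$ has conditional variance $(1-s)(1-t_k)\ge1-t_k-s$. Lemma B.1 and Jensen's inequality give
$$\mathbb E[\hat z_k^2\mid A]\le3(t_k+s),\qquad\mathbb E[z_k^2\hat z_k^2\mid A]\le15(t_k+s).\tag{4}$$
These bounds remain valid if any of the signed values $z_j$, $j\ne k$, are added to $\mathcal D$.

*Step 4: summation.* Given $A$, the vector $(I-Q-P)(x-\mu)$ is independent of the observations. Thus $(I-Q-P)\hat x=(I-Q-P)\mu$, and
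$$\operatorname{Tr}S\le\operatorname{rk}Q+\operatorname{Tr}(SP)+sN.\tag{5}$$
The ranges of $Q$ and $P$ are orthogonal and lie in that of $C$. Together with (1), this proves the rank bound.

Next, $SQ=Q$ gives $\operatorname{Tr}(SW)=\sum_k(a_k^{\mathsf T}Sa_k-\|Qa_k\|^2)$. Since $\operatorname{rk}Q\le\operatorname{Tr}(Q\Sigma)$, equations (3) and (4) imply
$$\operatorname{rk}Q+\mathbb E\operatorname{Tr}(SW)\le6F+3sT.$$
Moreover, $\operatorname{Tr}[S(P-W)]\le\sqrt{\operatorname{Tr}S}\,\|P-W\|_F$. For $Y=\mathbb E\operatorname{Tr}S$, we obtain from (2) and (5)
$$Y\le6F+\sqrt{YF}+o(N)\le\frac{15}2F+\frac Y6+o(N).$$
Hence $Y\le9F+o(N)$, and (1) gives the first claim. The second follows from Theorem II.1 and $\lambda(1-e^{-\lambda})\ge(1-e^{-1})\min(\lambda,\lambda^2)$. ∎

### C. Proof of Theorem II.3

Here $\operatorname{rk}C/N\ge1/\|C\|\ge1/q$, so the second term attains the minimum in $\Lambda$. The lower bound follows from Theorem II.1 and $1-e^{-\lambda}\ge\lambda-\lambda^2/2$.

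For the upper bound, keep the notation of Section III-B. Now $Q=0$, $\|\Sigma\|=\beta$ and $F=N\tau(C^2)/q^2$. As $F\ge N/q^2$, we may assume that $s(N+T)\le F$.

*Step 1: a sharper form of (3).* We have the identity
$$P^-=W^-+\left[W^--(W^-)^2\right]+(P^--W^-)^2.$$
The sensing vectors are independent and have unit norm, so the bracket has expectation $-(T-1)(T-2)\Sigma^2/T^2\preceq0$. With (2), this yields
$$\sum_k\mathbb Et_k=\mathbb E\operatorname{Tr}(\Sigma P^-)\le(1+\beta)F.\tag{6}$$

*Step 2: the posterior is close to its reflection.* We construct a pair $(x,x')$, using only $\mathcal D^-$ and fresh randomness. Given $\mathcal D^-$, its components will have the posterior laws of $x$ and $-x$ respectively, and
$$\mathbb E\|\Sigma^{1/2}P^-(x-x')\|^2\le K\sqrt\beta\,F.\tag{7}$$

We use a sequential coupling in the manner of Marton [12]. In this step, $z=A^-x$ and $z'=A^-x'$. Given $\mathcal D^-$, generate the pairs $(z_k,z_k')$ in order. Each component follows its required conditional law given its own past. These two laws are supported on $\{\pm\sqrt{m_k}\}$. Call their means $p_k$ and $p_k'$, and couple them maximally. Then
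$$\mathbb E[(z_k-z_k')^2\mid\text{past}]=2\sqrt{m_k}\,|p_k-p_k'|.$$
Finally, draw $x$ and $x'$ from their conditional laws given $z$ and $z'$ respectively. Given $A^-$ alone, both vectors are standard Gaussian.

Put $\bar t_k=t_k^-+s$. Since $t_k^-\le t_k$, we have $\sum_k\mathbb E\bar t_k\le3F$. The variable $p_k'$ has the same conditional law as $-p_k$. Applying (4) to the first $T-1$ vectors therefore gives
$$\mathbb E[(p_k-p_k')^2\mid A^-]\le12\bar t_k.$$
Write $z-z'=(p-p')+\Delta$. The $\Delta_k$ are martingale differences, hence orthogonal given $A^-$. By Cauchy–Schwarz,
$$\mathbb E[\Delta_k^2\mid A^-]\le\mathbb E[(z_k-z_k')^2\mid A^-]\le7\sqrt{\bar t_k}.$$

Take the polar decomposition $A^-=U(W^-)^{1/2}$, with $U^{\mathsf T}U=P^-$. Then
$$P^-(x-x')=\left[P^--(W^-)^{1/2}\right](x-x')+U^{\mathsf T}(p-p')+U^{\mathsf T}\Delta.$$
We multiply by $\Sigma^{1/2}$ and bound the mean squared norm of each term.

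- The first is at most $4\beta F$, by (2) and $|1-\sqrt\lambda|\le|1-\lambda|$.
- The second is at most $12\beta\sum_k\mathbb E\bar t_k\le36\beta F$.
- For the third, put $\omega_k=(U\Sigma U^{\mathsf T})_{kk}$. We have $\omega_k\le\beta$, and $\sum_k\mathbb E\omega_k=\mathbb E\operatorname{Tr}(\Sigma P^-)\le2F$. By orthogonality, this term contributes at most
$$7\sum_k\mathbb E\left[\omega_k\sqrt{\bar t_k}\right]\le7\sqrt{2\beta F}\sqrt{3F}.$$

Since $\beta\le1$, this proves (7).

*Step 3: vectors far from the span of the others.* Let $\varepsilon\in(0,1/2]$. Condition on $(\mathcal D^-,a_T)$ and suppose that $t_T\le1-\varepsilon$. Set
$$\xi=\langle a_T,P^-x+(I-P^-)\mu\rangle,\qquad\xi'=\langle a_T,P^-x'-(I-P^-)\mu\rangle.$$
Then $z_T$ is distributed as $\xi$ plus an independent Gaussian of variance $v^2=(1-s)(1-t_T)\ge\varepsilon/2$. Also, $\xi'$ is distributed as $-\xi$. Let $\varphi_v$ be the density of $\mathcal N(0,v^2)$. With conditional expectations understood, the density $f$ of $z_T$ satisfies
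$$f(u)=\mathbb E\varphi_v(u-\xi),\qquad f(-u)=\mathbb E\varphi_v(u-\xi').$$

Let $\zeta=\hat z_T/|z_T|$ be the posterior mean of the sign of $z_T$. Joint convexity of the squared Hellinger distance gives
$$\begin{aligned}\mathbb E\zeta^2&=\int_0^\infty\frac{(f(u)-f(-u))^2}{f(u)+f(-u)}\,du\le\int_{\mathbb R}\left(\sqrt{f(u)}-\sqrt{f(-u)}\right)^2du\\&\le2\,\mathbb E\left[1-e^{-(\xi-\xi')^2/(8v^2)}\right]\le\frac{\mathbb E(\xi-\xi')^2}{2\varepsilon}.\end{aligned}$$

Now remove the conditioning. The coupling does not involve $a_T$, so (7) gives
$$T\,\mathbb E(\xi-\xi')^2=\mathbb E\left\|\Sigma^{1/2}\left[P^-(x-x')+2(I-P^-)\mu\right]\right\|^2\le K\sqrt\beta\,F.$$
Let $J=\{k:t_k\le1-\varepsilon\}$ and $V=\sum_{k\in J}a_k^{\mathsf T}Sa_k$. By exchangeability, Cauchy–Schwarz and the second bound in (4),
$$\mathbb EV=T\,\mathbb E[z_T^2\zeta^2;\,T\in J]\le\sqrt{T\,\mathbb E[\zeta^2;\,T\in J]}\,\sqrt{T\,\mathbb E[z_T^2\hat z_T^2]}\le K\beta^{1/4}\varepsilon^{-1/2}F.\tag{8}$$

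*Step 4: returning to the signal.* The vectors indexed by $J$ are linearly independent. Let $G$ be their Gram matrix and $P_J$ the projector onto their span. Let $\gamma_i$ be the nonzero eigenvalues of $\sum_{k\in J}a_ka_k^{\mathsf T}$, with orthonormal eigenvectors $w_i$. Put $\sigma_i=w_i^{\mathsf T}Sw_i\in[0,1]$, so that $\sum_i\gamma_i\sigma_i=V$.

The entry $(G^{-1})_{kk}$ is the inverse squared distance from $a_k$ to the span of the other vectors of $J$. It is therefore at most $1/(1-t_k)$, and
$$\sum_i\frac{(1-\gamma_i)^2}{\gamma_i}=\operatorname{Tr}G^{-1}-|J|\le\frac1\varepsilon\sum_kt_k.$$
Cauchy–Schwarz now gives
$$\operatorname{Tr}(SP_J)=V+\sum_i\sigma_i(1-\gamma_i)\le V+\Big(\frac V\varepsilon\sum_kt_k\Big)^{1/2}.$$

On the rest of the span, $\operatorname{Tr}[S(P-P_J)]\le T-|J|$. By (6) and Markov's inequality, $\mathbb E(T-|J|)\le(1+\beta)F/(1-\varepsilon)$. Combining these bounds with (8),
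$$\mathbb E\operatorname{Tr}(SP)\le\left[\frac{1+\beta}{1-\varepsilon}+K\beta^{1/4}\varepsilon^{-1/2}+K\beta^{1/8}\varepsilon^{-3/4}\right]F.$$
Choose $\varepsilon=\beta^{1/14}/2$ and apply (1) and (5). ∎

### D. Proof of Theorem II.4

Let $\kappa\le1/13$ be a small absolute constant, and put
$$c=\kappa/2,\qquad d=\lfloor\kappa N/q^2\rfloor,\qquad\eta=\sqrt{d/N}.$$
Write $x_H$ for the first $d$ coordinates of $x$. Draw
$$a=\eta b+\sqrt{1-\eta^2}\,e_j,$$
with $b$ uniform on the unit sphere of $\mathbb R^d$ and an independent label $j$ uniform on $\{d+1,\dots,N\}$. This law has $C=I$.

The expected fraction of labels drawn at least twice is at least $1/(2eq^2)-o(1)$, and their number has variance $O(T)$. With probability $1-o(1)$, we can therefore select $n=\lfloor N/(12q^2)\rfloor$ pairs of vectors, with one label per pair and different labels for different pairs. The selection uses the labels only. We condition on the labels and on $x_H$, and may assume that $\|x_H\|^2/d\to1$.

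For pair $i$, let $b_i,b_i'$ be the spherical components, $z_i,z_i'$ the signed measurements, and $\ell_i,\ell_i'$ the corrupted amplitudes. Define
$$u_i=\frac{b_i-b_i'}{\|b_i-b_i'\|},\qquad Y_i=\frac{|\ell_i-\ell_i'|}{\eta\|b_i-b_i'\|},\qquad M=\frac dn\sum_i\min(Y_i,1)\,u_iu_i^{\mathsf T}.$$
The estimator $y$ is a top eigenvector of the $d\times d$ matrix $M$.

The $u_i$ are independent and uniform on the sphere. Let $M_0$ be defined like $M$, with $|\langle u_i,x_H\rangle|$ in place of $Y_i$. By rotational symmetry,
$$\mathbb EM_0=\alpha_dI+\gamma_d\frac{x_Hx_H^{\mathsf T}}{\|x_H\|^2},\qquad\gamma_d\to\gamma=\mathbb E[(g^2-1)\min(|g|,1)]>0.$$

With probability $1-o(1)$, all $\|b_i-b_i'\|$ are at least 1. Let $\chi_i$ indicate the event $z_iz_i'\le0$. Since $z_i-z_i'=\eta\langle b_i-b_i'\,,x_H\rangle$, when $\chi_i=0$ we have
$$\big|Y_i-|\langle u_i,x_H\rangle|\big|\le\frac{2c}{q\eta}\le2\sqrt\kappa.$$
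Hence, for every choice of the errors,
$$\pm(M-M_0)\preceq\frac dn\sum_i(2\sqrt\kappa+\chi_i)\,u_iu_i^{\mathsf T}.$$

The pairs $(u_i,\chi_i)$ are i.i.d., because their labels are distinct. The event $\chi_i=1$ requires $\sqrt{1-\eta^2}\,x_j$ to lie in an independent interval of expected length at most $K\eta$. It thus has probability at most $K\sqrt\kappa$. Cauchy–Schwarz gives $\|d\,\mathbb E[\chi_iu_iu_i^{\mathsf T}]\|\le K\kappa^{1/4}$.

Apply Appendix A to $M_0$ and to the two sums in the last display. As $d/n\to12\kappa$, with probability $1-o(1)$,
$$\|M-\mathbb EM_0\|\le K\kappa^{1/4}.$$
Choose $\kappa$ so that this is at most $\gamma/5$. Comparing the Rayleigh quotients of $y$ and $x_H$ gives $\langle y,x_H\rangle^2\ge\|x_H\|^2/2$. Therefore $\rho\ge\kappa/(2q^2)-o(1)$. ∎

### E. Proof of Theorem II.5

We use the second-moment method, as in [3], after conditioning on the energy of the signal in each part of the spectrum.

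Assume $\tau(C^2)\le L<q/2$. In this proof, $K$ may depend on $L$ and $q$. Fix $p>1$ and $\theta<1$ with $2pL/q<\theta$. Take $C=\operatorname{diag}(c_j)$, write $a_k=C^{1/2}h_k$ with $h_k$ standard Gaussian, and put $v=C^{1/2}x$. Then $z_k=\langle h_k,v\rangle$.

*Conditioning.* For small $\varepsilon>0$, split $[\varepsilon,1/\varepsilon]$ into finitely many intervals whose endpoints have ratio at most $1+\varepsilon$. Group the indices $j$ according to the interval containing $c_j$. Let $B_1,\dots,B_\ell$ be the groups of size $d_i\ge\sqrt N$, and put all remaining indices in $B_0$. Define
$$w_i=\sum_{j\in B_i}c_j,\qquad R_i=\|v_{B_i}\|.$$
Then $w_0\le(L+1)\varepsilon N+o(N)$. By Chebyshev's inequality, the event
$$\mathcal G=\{R_0^2\le(L+2)\varepsilon N,\ \ |R_i^2/w_i-1|\le\varepsilon\text{ for all }i\ge1\}$$
has probability $1-o(1)$.

Reveal $R=(R_i)$ and the $h_k$ to the estimator. Let $x'$ be a conditionally independent copy of $x$ given $R$. Put $v'=C^{1/2}x'$ and $r=\cos(v,v')$. For $\gamma\in(0,1)$, let $E=\{|\cos(x,x')|>\gamma\}$. Applying Lemma B.2 given $R$ and averaging yields
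$$\rho^2\le\gamma^2+\mathbb P(\mathcal G^c)+2\left(\mathbb E[(1-r^2)^{-T};\,\mathcal G\cap E]\right)^{1/2}.\tag{9}$$

*The event $E$ is rare.* The signs of the coordinates of $x'$ are uniform and independent of $x$ and of $(|x_j'|)_j$. Cauchy–Schwarz on the power series gives $\cosh^2(uab)\le\cosh(ua^2)\cosh(ub^2)$. Since $x$ and $x'$ are each standard Gaussian, a second use of Cauchy–Schwarz shows that, for $|u|\le1/4$,
$$\mathbb Ee^{u\langle x,x'\rangle}=\mathbb E\prod_j\cosh(ux_jx_j')\le\left(\mathbb E\cosh(ug^2)\right)^N\le e^{Ku^2N}.$$
Both squared norms exceed $N/2$ except with exponentially small probability. Thus $\mathbb P(E)\le e^{-c_\gamma N}$ for large $N$, where $c_\gamma>0$ does not depend on $\varepsilon$.

*The second moment grows slowly.* For $i\ge1$, set
$$r_i=\cos(v_{B_i},v'_{B_i}),\qquad\pi_i=\frac{R_i^2}{\sum_{l\ge1}R_l^2},\qquad\bar r=\sum_{i\ge1}\pi_ir_i.$$
On $\mathcal G$ we have $1\pm r\ge(1-K\varepsilon)(1\pm\bar r)$. Since $w_i^2/d_i\le\sum_{j\in B_i}c_j^2$, we also have
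$$D:=\sum_{i\ge1}\pi_i^2/d_i\le(1+K\varepsilon)L/N.$$
For every $n\ge1$, Jensen and Cauchy–Schwarz give
$$\bar r^{\,2n}\le\Big(\sum_i\pi_i|r_i|^n\Big)^2\le D\sum_id_ir_i^{2n}.$$
Divide by $n$ and sum over $n$. For small $\varepsilon$ we have $pTD\le\theta/2$, so on $\mathcal G$,
$$(1-r^2)^{-pT}\le e^{K\varepsilon N}\prod_{i\ge1}(1-r_i^2)^{-\theta d_i/2}.$$

Given $R$ and $v$, the directions of the blocks $v'_{B_i}$ are independent. Relative to the uniform law, the $i$th has density proportional to $\exp(-R_i^2u^{\mathsf T}C_{B_i}^{-1}u/2)$. On $\mathcal G$ this exponent varies by at most $\varepsilon d_i$, so the density is at most $e^{\varepsilon d_i}$. Under the uniform law, $r_i$ has density at most $\sqrt{d_i}\,(1-r_i^2)^{(d_i-3)/2}$. As $(1-\theta)d_i\ge3$ for large $N$,
$$\mathbb E[(1-r^2)^{-pT};\,\mathcal G]\le e^{K\varepsilon N}(2\sqrt N)^\ell.$$

By Hölder's inequality, the expectation in (9) is at most
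$$\exp\left[K\varepsilon N-(1-1/p)c_\gamma N+o(N)\right].$$
This tends to zero if $\varepsilon$ is small enough. Hence $\limsup\rho\le\gamma$, and $\gamma$ is arbitrary. ∎

## Appendix A. Reminder on sample covariance matrices

We use the following special case of [13, Theorem 5.39 and Remark 5.40]. Let $(u_i,w_i)_{i\le n}$ be i.i.d., with $u_i$ uniform on the unit sphere of $\mathbb R^d$, $w_i\in[0,1]$ and $d\le n$. The weight $w_i$ may depend on $u_i$. The vectors $\sqrt{dw_i}\,u_i$ have bounded sub-Gaussian norm, so with probability at least $1-2e^{-d}$,
$$\Big\|\frac dn\sum_iw_iu_iu_i^{\mathsf T}-d\,\mathbb E[w_1u_1u_1^{\mathsf T}]\Big\|\le K\sqrt{d/n}.$$

## Appendix B. Two useful lemmas

**Lemma B.1.** *Let $z=w+\sqrt{1-t}\,g$, where $t\in[0,1]$ and $w\sim\mathcal N(0,t)$ is independent of $g$. Then $\hat z=\mathbb E[z\mid w,z^2]$ satisfies $\mathbb E\hat z^2\le3t$ and $\mathbb E[z^2\hat z^2]\le15t$.*

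*Proof.* The cases $t=0$ and $t=1$ are immediate. Otherwise, $w$ has law $\mathcal N(tz,t(1-t))$ given $z$. Given $|z|$, it is thus a Gaussian observation of a uniform sign, with signal-to-noise ratio $\lambda=tz^2/(1-t)$. By a Gaussian shift and Jensen's inequality, the minimum mean squared error for that sign is
$$\mathbb E\left[1-\tanh(\lambda+\sqrt\lambda g)\right]=e^{-\lambda/2}\,\mathbb E\frac1{\cosh(\sqrt\lambda g)}\ge e^{-\lambda}.$$
Hence $\mathbb E[\hat z^2\mid z^2]\le z^2(1-e^{-\lambda})$. With $u=(1-t)/(1+t)$, integration over $z$ gives
$$\mathbb E\hat z^2\le1-u^{3/2},\qquad\mathbb E[z^2\hat z^2]\le3(1-u^{5/2}).$$
Finally, $1-u^a\le a(1-u)\le2at$ for $a\ge1$. ∎

**Lemma B.2.** *Let $x\ne0$ have any law, and let $u(x)$ be a unit vector. Suppose that one observes $h_k$ and $|\langle h_k,u(x)\rangle|$ for $k\le T$, where the $h_k$ are i.i.d. standard Gaussian vectors independent of $x$. Let $x'$ be an independent copy of $x$, and put $r=\langle u(x),u(x')\rangle$. For every $\gamma>0$ and every estimator,*
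$$\rho^2\le\gamma^2+2\sqrt Z,\qquad Z=\mathbb E[(1-r^2)^{-T};\,|\cos(x,x')|>\gamma].$$

*Proof.* At fixed $N$ and $T$, every estimator is a limit in probability of estimators that use finitely quantized amplitudes. We may therefore assume that we observe only the cell $I_k$ containing the $k$th amplitude, for a finite partition of $[0,\infty)$ into intervals. Put $p(I)=\mathbb P(|g|\in I)$.

Let $\mathbb P_0$ be the law under which the $I_k$ are i.i.d. with distribution $p$, independently of the $h_k$. Let $L_x$ be the likelihood ratio for signal $x$ relative to $\mathbb P_0$, and put $L=\mathbb E_xL_x$. With $H_n$ the orthonormal Hermite polynomials, Mehler's formula gives
$$\mathbb E_0[L_xL_{x'}]=\Big(\sum_{n\ge0}r^n\sum_I\frac{\mathbb E[H_n(g);\,|g|\in I]^2}{p(I)}\Big)^T\le(1-r^2)^{-T}.$$
Indeed, the inner sum vanishes for odd $n$, and is at most 1 for even $n$ by Bessel's inequality.

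Let $x''$ be a posterior sample, independent of $x$ given the data. Under the true model, $\mathbb P(L<\delta)\le\delta$ for every $\delta>0$. The joint density of $x$, $x''$ and the data, relative to two independent priors and $\mathbb P_0$, is $L_xL_{x''}/L$. Therefore
$$\mathbb P(|\cos(x,x'')|>\gamma)\le\inf_{\delta>0}(\delta+Z/\delta)=2\sqrt Z.$$
Finally, with $\Gamma=\mathbb E[xx^{\mathsf T}/\|x\|^2\mid\text{data}]$,
$$\rho^2\le\mathbb E\|\Gamma\|_F^2=\mathbb E\cos^2(x,x'')\le\gamma^2+2\sqrt Z.\qquad∎$$
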